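# Entropy Estimation with Finite Memory: Accuracy, Confidence and Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states does a time-invariant machine need to estimate the Shannon entropy of a distribution on $n$ letters from an unlimited i.i.d. stream? For accuracy $\varepsilon$ and failure probability $\delta$, Berg, Ordentlich and Shayevitz proved a lower bound $\Omega(n+\log n/\varepsilon)$ and, for $\varepsilon$ not too small, an upper bound $O(n\log^4 n/(\varepsilon^2\delta))$. We show that $\Omega(\log^2 n\,\log(1/\delta)/\varepsilon^2)$ states are necessary and that $O(\log^2 n\,\log(1/\delta)/\varepsilon^2)+\widetilde O(n/\varepsilon)$ suffice. This determines the memory complexity up to a universal constant for all $\varepsilon\le 1/(n\,\mathrm{polylog}\,n)$, and also for larger $\varepsilon$ when $\delta$ is small enough. In particular, the optimal quadratic risk of an $S$-state estimator is $\Theta(\log^2 n/S)$ once $S\ge n^2\,\mathrm{polylog}\,n$, the same as that of an unconstrained estimator with $S$ samples. The construction combines Richardson–Romberg extrapolation over random subsets of the alphabet with a way of adding finite-memory estimates without multiplying their numbers of states. Whether the term $n/\varepsilon$ is necessary at intermediate accuracies remains open.

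## 1 Introduction

Estimating the Shannon entropy of an unknown distribution is a basic task in learning theory, and it underlies mutual information estimation, feature selection and structure learning. Its statistical cost is known. On an alphabet of size $n$, accuracy $\varepsilon$ takes $\Theta\big(n/(\varepsilon\log n)+\log^2 n/\varepsilon^2\big)$ samples [14, 20].

When data arrive as a stream, samples may be plentiful and memory scarce. The model of Hellman and Cover [12] isolates this constraint. The learner is a finite-state machine with a fixed, possibly randomized, update rule. Its state is therefore a time-homogeneous Markov chain, and it is judged by the long-run law of its output. For the bias of a coin, Samaniego [19] and Leighton and Rivest [17] showed that $\Theta(1/\varepsilon^2)$ states are necessary and sufficient.

Berg, Ordentlich and Shayevitz [6] posed the problem of characterizing the corresponding number $S^*(n,\varepsilon,\delta)$ for entropy. They proved

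$$
\Omega\Big(n+\frac{\log n}{\varepsilon}\Big)\ \le\ S^*(n,\varepsilon,\delta)\ \le\ O\Big(\frac{n\log^4 n}{\varepsilon^2\delta}\Big),
$$

where the upper bound holds above an accuracy floor of $10^{-5}$ bits. They asked whether this floor is an artifact of their method. Their bounds also leave open the dependence on $\varepsilon$ and $\delta$, and whether the alphabet size must multiply the $1/\varepsilon^2$ cost of averaging. We answer these questions.

**Our contributions.**

- We construct an estimator with $O(\log^2 n\,\log(1/\delta)/\varepsilon^2)+\widetilde O(n/\varepsilon)$ states and no accuracy floor. The second term does not depend on $\delta$.
- We prove that the first term is necessary. Hence $S^*=\Theta(\log^2 n\,\log(1/\delta)/\varepsilon^2)$ at high accuracy or high confidence.
- We give a general method for estimating a sum of functionals, whose cost is a weighted sum of the separate costs.
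- We derive the optimal quadratic risk for large memory and extend the bounds to mutual information.

For constant $\delta$ and $\varepsilon=n^{-a}$, the bounds on the exponent of $n$ compare as follows. The first row disregards the accuracy floor.

| | lower bound | upper bound |
|---|---|---|
| Berg et al. [6] | $\max(1,a)$ | $1+2a$ |
| this paper | $\max(1,2a)$ | $\max(1+a,2a)$ |

Our bounds do not match for $0<a<1$. Our machines may also read exponentially many samples before they settle. The model allows this, but the machine of [6] needs only polynomially many.

**Our challenges.** The natural estimator stores a letter, measures its log-probability and updates a running average. The letter and the average are held at the same time, which costs $n\times\varepsilon^{-2}$ states. Sketching the alphabet avoids storing a letter, but it introduces an error much larger than $\varepsilon$. One could estimate that error separately and subtract it. However, keeping one estimate in memory while computing another again multiplies the numbers of states.

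**Our techniques.** We work with linear combinations of probabilities that two-state machines can simulate. The leading cost of estimating such a combination is its range times the $\ell_1$ norm of its coefficients, divided by $\varepsilon^2$. We write entropy as a telescoping sum in which the terms with large coefficients have small range. The approximations in this sum come from random subsets of the alphabet, with the subsampling bias removed by Richardson–Romberg extrapolation. We then compute the sum one binary digit at a time, starting from the least significant. Precise measurements are thus made while the memory is almost empty.

### 1.1 Related work

**Finite-memory inference.** Following [12, 17, 19], recent work has treated deterministic estimation of a coin [4], uniformity testing [5], and entropy and mutual information [6]. See [7] for a survey. The closest work is [6]. Our lower bound follows the approach of Leighton and Rivest [17] through the Markov chain tree theorem, so the main new content of this paper is the upper bound.

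**Streaming entropy estimation.** Acharya et al. [1] and Aliakbarpour et al. [2] minimize the number of samples subject to $O(\log(n/\varepsilon))$ bits of memory, that is, $(n/\varepsilon)^{O(1)}$ states. The recent preprint [21] also studies the streaming sample complexity. It observes that $O(\log n/\varepsilon)$ states suffice if the machine has a free clock. Our model has neither a clock nor a public random seed.

**Borrowed tools.** Our comparison routine is a finite-state version of the exponential Bernoulli race of Dughmi et al. [9]. Subsampling the alphabet is standard in sketching [13]. Harvey, Nelson and Onak [11] used extrapolation to estimate entropy, in the order of the Rényi entropy rather than in a sampling rate. Our extrapolation nodes are the classical harmonic ones [8]. The telescoping decomposition is modeled on multilevel Monte Carlo [10, 18]. Recovering a number from its residues, finest scale first, is familiar from phase estimation [15].

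## 2 Problem setup

### 2.1 Finite-state estimators

Let $\Delta_n$ be the set of distributions on $[n]$, with $n\ge2$. Write $p(A)=\sum_{v\in A}p_v$ and $H(p)=-\sum_v p_v\log p_v$, with natural logarithms.

An *$S$-state machine* consists of an initial state $s_0\in[S]$, a transition kernel $\kappa(\cdot\mid s,v)$ and an output map $\widehat H:[S]\to\mathbb R$. On i.i.d. samples $X_t\sim p$, it evolves by $s_t\sim\kappa(\cdot\mid s_{t-1},X_t)$. As in [6], $S^*(n,\varepsilon,\delta)$ is the least $S$ for which some machine satisfies

$$
\sup_{p\in\Delta_n}\ \limsup_{t\to\infty}\ \mathbb P\big(|\widehat H(s_t)-H(p)|>\varepsilon\big)\le\delta. \tag{1}
$$

A machine is *halting* if, for every $p$, it almost surely reaches an absorbing state. Its *answer* is the output of that state.

Halting machines can be composed. Running several in sequence adds their numbers of states, and each sees fresh samples. Running one while holding a register with $m$ possible values multiplies its number of states by $m$. When it halts, the register may be replaced by any function of its old value and the answer.

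**Example 2.1 (A two-state coin).** Fix $A\subseteq[n]$ and $r\in(0,1]$. In the first state, answer *tails* if the sample lies in $A$, and otherwise move to the second state. In the second state, answer *heads* if the sample lies in $A$. If it does not, answer *tails* with probability $r$ and otherwise stay. The probability of heads is $\psi_r(p(A))$, where

$$
\psi_r(x)=\frac{x(1-x)}{x+r(1-x)}.
$$

**Example 2.2 (Entropy as a mixture of coins).** Direct integration gives $\int_0^1\psi_r(x)\,dr=-x\log x$ for $x\in[0,1]$. Therefore

$$
H(p)=\int_0^1\Psi_r(p)\,dr,\qquad \Psi_r(p):=\sum_{v=1}^n\psi_r(p_v). \tag{2}
$$

### 2.2 Networks and conventions

**Definition 1.** A *network* is a function on $\Delta_n$ together with a representation

$$
F(p)=\sum_{e=1}^N c_e\,\psi_{r_e}(p(A_e)),\qquad c_e\in\mathbb R,\quad r_e\in(0,1],\quad A_e\subseteq[n].
$$

Its *size* is $N\ge1$ and its *weight* is $\nu=\sum_e|c_e|$.

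For instance, $\Psi_r$ is a network of size and weight $n$. Size and weight are subadditive under sums and differences. We write $\|F\|_\infty=\sup_{p\in\Delta_n}|F(p)|$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 3 Algorithms

**Race.** To compare a network with a threshold, arrange its positive terms along one track and its negative terms along another. Each term is a gate that tosses its coin a truncated Poisson number of times, and is passed only if every toss is heads. The machine picks a track at random and starts over whenever a gate fails. It answers *high* on completing the positive track and *low* on completing the negative one.

**Lemma 1.** *Let $F$ be a network of size $N$ and weight $\nu$, and let $h\in\mathbb R$ and $\gamma>0$. There is a halting machine with at most $C(\gamma\nu+N\log 2N)$ states such that, for every $p$,*

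$$
\tfrac12\,e^{\gamma(F(p)-h)}\le\frac{\mathbb P(\mathrm{high})}{\mathbb P(\mathrm{low})}\le 2\,e^{\gamma(F(p)-h)}.
$$

The size $N$ does not multiply the sharpness $\gamma$, because the machine's position on the track already identifies the coin to be tossed.

**Scan.** To estimate $F$, run races at increasing thresholds and output the first threshold that answers *low*.

**Lemma 2.** *Suppose in addition that $\|F\|_\infty\le R$, $0<a\le R$ and $0<\beta\le1/2$. There is a halting machine with at most*

$$
C\,\frac Ra\Big(\frac{\nu\log(1/\beta)}{a}+N\log 2N\Big)
$$

*states whose answer is within $a$ of $F(p)$ with probability at least $1-\beta$, for every $p$.*

### 3.1 Adding estimates without multiplying memory

Let $F=D_1+\dots+D_K$. At stage $j=0,1,\dots$, we estimate $F$ to accuracy $2^j\varepsilon$, but only modulo $16\cdot2^j\varepsilon$. The running sum over the terms then needs only a small register. Each stage after the first supplies one more leading binary digit of $F$. The digits already found cost a factor of order $2^j$ in states, while the leading cost of a scan falls like $4^{-j}$.

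**Theorem 1.** *Let $D_1,\dots,D_K$ be networks with sizes $N_k$, weights $\nu_k$ and $\|D_k\|_\infty\le R_k$. Let $F=\sum_kD_k$ satisfy $\|F\|_\infty\le R$, and let $0<\varepsilon\le R$ and $0<\delta\le1/3$. There is a halting machine with at most*

$$
C\Big(\frac{\log(1/\delta)}{\varepsilon^2}\sum_{k}k^7R_k\nu_k+\frac{\log(2R/\varepsilon)}{\varepsilon}\sum_kk^4R_kN_k\log 2N_k+\frac R\varepsilon\Big)
$$

*states whose answer $Y$ satisfies, for every $p$,*

$$
\mathbb P(|Y-F(p)|>\varepsilon)\le\delta,\qquad \mathbb E\,(Y-F(p))^2\le35\,\varepsilon^2.
$$

## 4 Main Results

**Informal Theorem (Main Result).** *At high accuracy or high confidence, estimating entropy takes $\Theta(\log^2n\,\log(1/\delta)/\varepsilon^2)$ states. In the remaining regimes, $\widetilde O(n/\varepsilon)$ further states suffice.*

**Proof Sketch.** Discretizing (2) gives an accurate network for $H$, but its weight is of order $n$. To lower the weight, let $A$ contain each letter independently with probability $\lambda$. Then $\lambda^{-1}\mathbb E\,\psi_r(p(A))$ equals $\Psi_r(p)$ plus a bias that is a power series in $\lambda/r$. Extrapolating to $\lambda=0$ from $k$ rates leaves a bias $O(2^{-k}/r)$ at weight $O(k^2/r)$.

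Integrating over $r\gtrsim1/n$ gives approximations to $H$ with error $O(2^{-k}\log n)$ and weight $O(k^2\log n)$. For small $r$ we keep the exact network $\Psi_r$, which controls the size. The differences of consecutive approximations then satisfy $\sum_k k^7R_k\nu_k=O(\log^2n)$, and Theorem 1 applies.

For the lower bound, we move along a segment in $\Delta_n$ on which the entropy has slope at least $\log n$. The stationary law of an $S$-state machine on this segment is a marginal of an exponential family whose statistic lies in $\{0,\dots,S-1\}$. Distinguishing two neighboring entropy values uses up a definite part of that range.

### 4.1 Quadrature, Bias Refinement & Multilevel Decomposition

Let $I_m=(2^{-m-1},2^{-m}]$ for $m\ge0$.

**Lemma 3.** *For $0<\tau\le1/2$ there are a set $\mathcal R\subset(0,1)$ with $|\mathcal R|\le C\log^2(n/\tau)$ and weights $\omega_r>0$ such that*

$$
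\widetilde H:=\sum_{r\in\mathcal R}\omega_r\Psi_r\quad\text{satisfies}\quad\|\widetilde H-H\|_\infty\le\tau,
$$

*and $\sum_{r\in\mathcal R\cap I_m}\omega_r\le|I_m|$ for every $m$.*

*Remark.* Applying Lemma 2 directly to $\widetilde H$ already removes the accuracy floor of [6]. It gives $O\big(n\log n\,\log(1/\delta)/\varepsilon^2+n\log n\,\log^3(n/\varepsilon)/\varepsilon\big)$ states. The next two results remove the factor $n$ from the first term.

**Lemma 4.** *For every $r\in(0,1]$ and integer $k\ge1$, there is a network $G_{r,k}$ of weight at most $27k^2/r$ and size at most $27k^44^k\log(2n)/r$ such that*

$$
\|G_{r,k}-\Psi_r\|_\infty\le174\cdot2^{-k}/r.
$$

The bound is uniform in $p$, so the subsets defining $G_{r,k}$ can be built into the transition rule.

**Proposition 1.** *For $0<\tau\le1/2$ there are $K\le C\log n$ networks $D_1,\dots,D_K$ with $\|\sum_kD_k-H\|_\infty\le\tau$, whose ranges, weights and sizes satisfy*

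$$
\|D_k\|_\infty\le C2^{-k}\log n,\qquad \nu_k\le C\big(k^2\log n+2^kk^{-7}\big),\qquad N_k\le C\,n\,k^{11}2^k\log n\,\log^2(n/\tau).
$$

### 4.2 Upper Bound, Lower Bound & Memory Complexity

Throughout this subsection, $n\ge2$, $0<\varepsilon\le1/40$ and $0<\delta\le1/3$. We have not optimized the powers of the logarithms in the second term of (3).

**Theorem 2.** *There is a halting machine satisfying (1), with mean squared error at most $C\varepsilon^2$ for every $p$, whose number of states is at most*

$$
C\Big(\frac{\log^2n\,\log(1/\delta)}{\varepsilon^2}+\frac{n\,\log^{18}n\,\log^4(n/\varepsilon)}{\varepsilon}\Big). \tag{3}
$$

**Theorem 3.** *Every machine satisfying (1) has*

$$
S\ \ge\ \frac{\log^2n\,\log(1/\delta)}{4320\,\varepsilon^2}.
$$

In our units, [6, Theorem 2] also gives $S^*\ge n(1-2\sqrt\varepsilon)$. The combined lower bound is therefore $\Omega(n+\log^2n\,\log(1/\delta)/\varepsilon^2)$.

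**Corollary 1.** *If $\varepsilon\le1/(n\log^{20}n)$, or if $\log(1/\delta)\ge n\varepsilon\log^{20}(n/\varepsilon)$, then*

$$
S^*(n,\varepsilon,\delta)=\Theta\Big(\frac{\log^2n\,\log(1/\delta)}{\varepsilon^2}\Big),
$$

*with universal constants.*

## 5 Applications

### 5.1 Quadratic Risk

Let $\mathrm{Risk}(n,S)$ be the infimum, over $S$-state machines, of $\sup_p\limsup_t\mathbb E\,(\widehat H(s_t)-H(p))^2$.

**Theorem 4.** *There is a universal $C_0$ such that, for all $n\ge2$ and $S\ge C_0\,n^2\log^{42}n$,*

$$
\mathrm{Risk}(n,S)=\Theta\Big(\frac{\log^2n}{S}\Big).
$$

In this range, the minimax risk with $S$ samples and unlimited memory has the same order [14, 20]. The equivalence between states and samples that holds for a coin [17, 19] thus holds for entropy as well.

### 5.2 Mutual Information

Define $S^*_{\mathrm{MI}}(n,m,\varepsilon,\delta)$ as in (1), with samples $(X,Y)$ from a distribution on $[n]\times[m]$ and target $I(X;Y)$. The upper bound of [6] is $O(nm\log^6(nm)/(\varepsilon^2\delta))$, again above an accuracy floor.

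**Theorem 5.** *For $n\ge m\ge2$, $0<\varepsilon\le1/40$ and $0<\delta\le1/3$,*

$$
c\,\frac{\log^2m\,\log(1/\delta)}{\varepsilon^2}\ \le\ S^*_{\mathrm{MI}}\ \le\ C\Big(\frac{\log^2n\,\log(1/\delta)}{\varepsilon^2}+\frac{nm\log^{22}(n/\varepsilon)}{\varepsilon}\Big).
$$

The two sides match up to constants when $\log n=O(\log m)$ and $\varepsilon\le1/(nm\log^{20}n)$.

## 6 Concluding remarks

We have determined the memory complexity of entropy estimation at high accuracy and at high confidence. In these regimes the alphabet size enters only through $\log^2n$, as it does in the sample complexity.

For constant $\delta$ and $1/n\ll\varepsilon\ll1$, the complexity lies between $n+\varepsilon^{-2}$ and $n/\varepsilon$, up to logarithmic factors, and we do not know its order. It also remains open whether (3) can be attained with polynomially many samples, or by deterministic machines without loss in the leading term.

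---

## Organization of the appendix

Appendix A states the standard results that we use. Appendices B, C and D prove the results of Sections 3, 4 and 5. Throughout, $\ell=\log n\ge\log2$.

## A Background

**Fact A.1 (Markov chain tree theorem [3, 17]).** For an irreducible finite chain with transition matrix $Q$, the stationary probability of $s$ is proportional to $\sum_T\prod_{(u,u')\in T}Q(u,u')$. The sum runs over spanning trees with all edges directed toward $s$.

**Fact A.2 (Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12]).** Let $A_1,\dots,A_M$ be i.i.d., and let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $\phi$ be $B$-Lipschitz on $[0,1]$ with $\phi(0)=0$. Then

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{m=1}^M\big(\phi(f(A_m))-\mathbb E\,\phi(f(A_m))\big)\Big|\le4B\ \mathbb E\sup_{f\in\mathcal F}\Big|\sum_{m=1}^M\sigma_mf(A_m)\Big|.
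$$

**Fact A.3 (Gauss–Legendre quadrature).** Every bounded interval has $q$ interior nodes, with positive weights summing to its length, that integrate all polynomials of degree at most $2q-1$ exactly.

## B Omitted Proofs of Section 3

### B.1 The race

*Proof of Lemma 1.* For each term $e$, set

$$
y_e=\psi_{r_e}(p(A_e)),\quad z_e=\gamma|c_e|,\quad d_e=\lceil2z_e+\log2N\rceil,\quad T_e(y)=\sum_{i=0}^{d_e}\frac{(z_ey)^i}{i!}.
$$

Gate $e$ draws $i\in\{0,\dots,d_e\}$ with probability $z_e^i/(i!\,T_e(1))$. It tosses the coin of Example 2.1 up to $i$ times, counting down, and fails at the first tails. The gate has $1+2d_e$ states and is passed with probability $T_e(y_e)/T_e(1)>0$.

Let $E_+=\{e:c_e\ge0\}$, $E_-=\{e:c_e<0\}$ and $Z_\pm=\prod_{e\in E_\pm}T_e(1)$. From its start state, the machine enters the positive or negative track with probabilities proportional to $Z_+$ and $e^{\gamma h}Z_-$, respectively. A track consists of its gates in series, and an empty track is completed at once. The number of states is $3+\sum_e(1+2d_e)\le C(\gamma\nu+N\log2N)$.

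The attempts are i.i.d. Each ends almost surely and succeeds with positive probability. The machine therefore halts, and

$$
\frac{\mathbb P(\mathrm{high})}{\mathbb P(\mathrm{low})}=\frac{\prod_{e\in E_+}T_e(y_e)}{e^{\gamma h}\prod_{e\in E_-}T_e(y_e)}.
$$

Let $W$ be Poisson with mean $z_ey_e\le z_e$. Markov's inequality applied to $\exp(W)$ gives

$$
1-\exp(-z_ey_e)\,T_e(y_e)=\mathbb P(W>d_e)\le\exp(2z_e-d_e)\le\frac1{2N}.
$$

Hence each product $\prod_{e\in E_\pm}T_e(y_e)$ lies between $1/2$ and $1$ times $\exp(\sum_{e\in E_\pm}z_ey_e)$. The difference of the two exponents is $\gamma F(p)$. ∎

### B.2 The scan

*Proof of Lemma 2.* Put $m=\lceil4R/a\rceil\le5R/a$ and $h_i=-R+ia/2$ for $1\le i\le m$. Choose $\gamma$ with $e^{-\gamma a/2}=\beta/4$. Run the races at $h_1,h_2,\dots$ in order. Output the first threshold that answers *low*, or $h_m$ if none does. Lemma 1 gives the stated number of states.

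Write $F=F(p)$. Since $h_m\ge F$, an output below $F-a$ requires a *low* answer at a threshold below $F-a$. This has probability at most

$$
\sum_{i\ge0}2e^{-\gamma(a+ia/2)}=\frac{2(\beta/4)^2}{1-\beta/4}\le\frac\beta2.
$$

Since $h_1\le F+a/2$, an output above $F+a$ requires a *high* answer at the threshold in $(F+a/2,F+a]$. This has probability at most $2e^{-\gamma a/2}=\beta/2$. ∎

### B.3 Adding estimates

*Proof of Theorem 1.* Write $F=F(p)$ and

$$
U=\sum_kk^7R_k\nu_k,\qquad V=\sum_kk^4R_kN_k\log2N_k.
$$

**Step 1: one residue.** Fix $a>0$ and $0<\beta\le1/2$. We build a halting machine whose answer lies in the circle $\mathbb R/16a\mathbb Z$ and is within distance $a$ of the class of $F$ with probability at least $1-\beta$.

Let $\Gamma_k$ be the grid of multiples of $a/(4k^2)$ in this circle. It has $64k^2$ points. Start with a register equal to $0$, and for $k=K,K-1,\dots,1$ do the following.

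1. Estimate $D_k$ by Lemma 2, with accuracy $a/(4k^2)$ and failure probability $\beta/(2k^2)$. If $R_k\le a/(4k^2)$, use the estimate $0$ instead.
2. Add the estimate to the register and round to a nearest point of $\Gamma_k$.

With probability at least $1-\beta$, all the estimates are accurate. The total error is then at most $\sum_k\big(\frac a{4k^2}+\frac a{8k^2}\big)\le a$.

While $D_k$ is being estimated, the register lies in $\Gamma_{k+1}$. A step that uses the estimate $0$ is a deterministic map of the register, so it can be merged into the preceding transition and needs no state. Using $\log(2k^2/\beta)\le Ck\log(1/\beta)$, the number of states is at most

$$
C+C\sum_kk^2\,\frac{k^2R_k}{a}\Big(\frac{k^2\nu_k\log(2k^2/\beta)}{a}+N_k\log2N_k\Big)\le C\Big(1+\frac{U\log(1/\beta)}{a^2}+\frac Va\Big). \tag{B.1}
$$

**Step 2: lifting.** Let $a_j=2^j\varepsilon$, $\beta_j=\delta8^{-j}/2$ and $\mathbb T_j=\mathbb R/16a_j\mathbb Z$. Let $J\ge0$ be the least index with $a_J\ge R$.

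At stage $j=0,\dots,J$, run Step 1 with parameters $(a_j,\beta_j)$ and call its answer $z_j\in\mathbb T_j$. Set $y_0=z_0$. For $j\ge1$, the point $y_{j-1}$ has two antipodal lifts to $\mathbb T_j$. Let $y_j$ be a lift nearest to $z_j$. Finally, let $Y$ be the representative of $y_J$ in $[-8a_J,8a_J)$, clipped to $[-R,R]$.

Every $y_j$ is a multiple of $\varepsilon/4$, so it takes at most $64\cdot2^j$ values. Stage $j$ holds only $y_{j-1}$ from the earlier stages. By (B.1), the total number of states is at most

$$
C\sum_{j=0}^J2^j\Big(1+\frac{U(j+1)\log(1/\delta)}{4^j\varepsilon^2}+\frac V{2^j\varepsilon}\Big)\le C\Big(\frac R\varepsilon+\frac{U\log(1/\delta)}{\varepsilon^2}+\frac{V\log(2R/\varepsilon)}{\varepsilon}\Big).
$$

**Step 3: the error.** Let $\rho_j$ be the distance from $y_j$ to $F$ in $\mathbb T_j$. Call stage $j$ *good* if $z_j$ is within $a_j$ of $F$ in $\mathbb T_j$. A good stage $j\ge1$ has two properties.

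(i) $\rho_j\le5a_j$. Indeed, one of two antipodal points is within $4a_j$ of $z_j$.

(ii) If $\rho_{j-1}<3a_j$, then $\rho_j=\rho_{j-1}$. Indeed, one lift is at distance $\rho_{j-1}$ from $F$. It is at distance less than $4a_j$ from $z_j$, so it is the one selected.

If all stages are good, (ii) gives $\rho_J=\rho_0\le\varepsilon$. Suppose instead that the last bad stage is $j$. If $j=J$, then $\rho_J\le8a_J$. If $j<J$, then (i) gives $\rho_{j+1}\le5a_{j+1}<3a_{j+2}$, and (ii) preserves this value at all later stages. In both cases $\rho_J\le10a_j$.

Next, $|Y-F|\le\rho_J$. To see this, let $\tilde y$ be the unclipped representative. If $|\tilde y-F|\le8a_J$, then $|\tilde y-F|=\rho_J$, and clipping cannot increase the error. Otherwise $\rho_J=16a_J-|\tilde y-F|\ge8a_J-R\ge2R\ge|Y-F|$.

Consequently, $\mathbb P(|Y-F|>\varepsilon)\le\sum_j\beta_j\le\delta$ and

$$
\mathbb E\,(Y-F)^2\le\varepsilon^2+\sum_j100\,a_j^2\beta_j\le(1+100\delta)\,\varepsilon^2\le35\,\varepsilon^2.\qquad∎
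$$

## C Omitted Proofs of Section 4

### C.1 Quadrature

*Proof of Lemma 3.* Apply Fact A.3 with $q$ nodes on each $I_m$ with $m<m_0:=\lceil\log_2(2n/\tau)\rceil$. The condition on the weights then holds. Since $\Psi_r\le n$, the omitted part of the integral (2) is at most $n2^{-m_0}\le\tau/2$.

For $x\in\{0,1\}$ we have $\psi_r(x)=0$. For $0<x<1$ we have $\psi_r(x)=x/(r+b)$ with $b=x/(1-x)>0$. Let $\bar r$ be the midpoint of $I_m$, so that $|r-\bar r|\le\bar r/3$ on $I_m$. Expand $x/(r+b)$ as a geometric series around $\bar r$. The remainder after degree $2q-1$ is at most $\frac32\,9^{-q}\psi_{\bar r}(x)$. The quadrature error on $I_m$ is therefore at most

$$
3\cdot9^{-q}|I_m|\,\psi_{\bar r}(x)\le3\cdot9^{-q}\int_{I_m}\psi_r(x)\,dr,
$$

where the last step uses convexity in $r$.

Summing over intervals and letters bounds the total quadrature error by $3\cdot9^{-q}H(p)\le3\cdot9^{-q}\ell$. This is at most $\tau/2$ for some $q\le C\log(n/\tau)$, and $|\mathcal R|=m_0q$. ∎

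### C.2 Bias refinement

*Proof of Lemma 4.* Write $\psi=\psi_r$.

**Step 1: derivatives.** Let $x\in[0,1]$, and let $z\in\mathbb C$ satisfy $|z-x|\le r/2$. Since $r+(1-r)x\ge\max(r,x)$,

$$
|r+(1-r)z|\ge\tfrac12\max(r,x),\qquad|z|\le\tfrac32\max(r,x),\qquad|1-z|\le\tfrac32.
$$

Thus $|\psi(z)|\le5$, and Cauchy's estimate gives

$$
\sup_{[0,1]}|\psi^{(m)}|\le5\,m!\,(2/r)^m. \tag{C.1}
$$

**Step 2: expansion of the bias.** For $T\subseteq[n]$, let $\Delta_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\psi(p(T'))$. Then $\Delta_\emptyset=0$, and Möbius inversion gives $\psi(p(A))=\sum_{T\subseteq A}\Delta_T$. If $A$ contains each letter independently with probability $\lambda$, it follows that

$$
g_p(\lambda):=\mathbb E\,\psi(p(A))=\sum_{m=1}^nb_m\lambda^m,\qquad b_m=\sum_{|T|=m}\Delta_T,\qquad b_1=\Psi_r(p).
$$

For $|T|=m\ge1$, the iterated difference $\Delta_T$ is the integral of $\psi^{(m)}(\sum_{v\in T}t_v)$ over the box $\prod_{v\in T}[0,p_v]$. Moreover, $\sum_{|T|=m}\prod_{v\in T}p_v\le1/m!$. By (C.1), $|b_m|\le5(2/r)^m$ for every $p$.

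**Step 3: extrapolation.** Take $\lambda_i=ri^2/(8k^2)$ for $1\le i\le k$. The Lagrange weights for evaluation at $0$ are

$$
w_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=\frac{2(-1)^{i-1}(k!)^2}{(k-i)!\,(k+i)!}.
$$

Hence $|w_i|=2\binom{2k}{k+i}/\binom{2k}{k}\le2$. The weights satisfy $\sum_iw_i=1$ and $\sum_iw_i\lambda_i^m=0$ for $1\le m\le k-1$. Since $2\lambda_i/r\le1/4$ and $k2^{-k}\le1/2$,

$$
\Big|\sum_{i=1}^kw_i\frac{g_p(\lambda_i)}{\lambda_i}-\Psi_r(p)\Big|\le2k\cdot\frac{10}r\sum_{m\ge k}4^{-m}\le\frac{14\cdot2^{-k}}r. \tag{C.2}
$$

**Step 4: fixing the subsets.** Fix $i$, and write $\lambda=\lambda_i$ and $M=M_i=\lceil k^24^k\log(2n)/\lambda\rceil$. Draw $A_1,\dots,A_M$ independently at rate $\lambda$, together with independent uniform signs $\sigma_m$. Put $W_v=\sum_m\sigma_m\mathbf 1\{v\in A_m\}$. By linearity in $p$,

$$
\sup_{p\in\Delta_n}\Big|\sum_m\sigma_m\,p(A_m)\Big|=\max_v|W_v|.
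$$

For $|t|\le1$ we have $\mathbb E\,e^{tW_v}=(1+\lambda(\cosh t-1))^M\le e^{M\lambda t^2}$. Taking $t=\sqrt{\log(2n)/(M\lambda)}\le1$ gives

$$
\mathbb E\max_v|W_v|\le\frac{\log2n}{t}+M\lambda t=2\sqrt{M\lambda\log2n}.
$$

By (C.1), $\psi$ is $(10/r)$-Lipschitz. Fact A.2 therefore yields

$$
\mathbb E\sup_p\frac1\lambda\Big|\frac1M\sum_m\psi(p(A_m))-g_p(\lambda)\Big|\le\frac{80}r\sqrt{\frac{\log2n}{M\lambda}}\le\frac{80\cdot2^{-k}}{kr}. \tag{C.3}
$$

For each $i$, fix subsets $A_{i,1},\dots,A_{i,M_i}$ for which the supremum is at most the right side of (C.3). Define

$$
G_{r,k}(p)=\sum_{i=1}^k\frac{w_i}{\lambda_iM_i}\sum_{m=1}^{M_i}\psi(p(A_{i,m})).
$$

By (C.2) and (C.3), its error is at most $(14+160)\,2^{-k}/r$. Finally, $\sum_i1/\lambda_i\le4\pi^2k^2/(3r)$. Its weight is thus at most $2\sum_i1/\lambda_i\le27k^2/r$, and its size is $\sum_iM_i\le27k^44^k\log(2n)/r$. ∎

### C.3 Multilevel decomposition

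*Proof of Proposition 1.* Take $\mathcal R$, $\omega_r$ and $\widetilde H$ from Lemma 3. Set $\theta_k=2^k/(nk^7)$, and let $K\le C\ell$ be the least $k\ge1$ with $\theta_k\ge1$. Define $F_0=0$ and

$$
F_k=\sum_{r\in\mathcal R,\ r\le\theta_k}\omega_r\Psi_r+\sum_{r\in\mathcal R,\ r>\theta_k}\omega_rG_{r,k},\qquad1\le k\le K.
$$

In particular, $F_K=\widetilde H$.

Every $I_m$ that meets $(0,\theta_k]$ is contained in $(0,2\theta_k]$. Also, $\theta_k\ge c/n$ for all $k$, so at most $C\ell$ of the intervals meet $(\theta_k,1]$. Each interval contributes at most $1$ to $\sum_r\omega_r/r$. Therefore

$$
\sum_{r\le\theta_k}\omega_r\le2\theta_k,\qquad\sum_{r>\theta_k}\frac{\omega_r}r\le C\ell.
$$

Lemma 4 now gives three bounds.

- The error satisfies $\|F_k-\widetilde H\|_\infty\le C2^{-k}\ell$. This also holds for $k=0$, because $\|\widetilde H\|_\infty\le\ell+\tau$.
- The weight of $F_k$ is at most $2n\theta_k+Ck^2\ell=2^{k+1}k^{-7}+Ck^2\ell$.
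- The size of $F_k$ is at most $|\mathcal R|\,\big(n+27k^44^k\log(2n)/\theta_k\big)\le C|\mathcal R|\,n\,k^{11}2^k\ell$.

The networks $D_k=F_k-F_{k-1}$ sum to $\widetilde H$ and inherit these bounds up to constants. ∎

### C.4 The upper bound

*Proof of Theorem 2.* Let $\Lambda=\log(n/\varepsilon)$. Apply Proposition 1 with $\tau=\varepsilon/2$, and take $R_k=C2^{-k}\ell$. Since $K\le C\ell$, we have $\log2N_k\le C\Lambda$. Moreover,

$$
\sum_{k\le K}k^7R_k\nu_k\le C\sum_{k\le K}\big(k^92^{-k}\ell^2+\ell\big)\le C\ell^2,
$$

$$
\sum_{k\le K}k^4R_kN_k\log2N_k\le C\,n\,\ell^2\Lambda^3\sum_{k\le K}k^{15}\le C\,n\,\ell^{18}\Lambda^3.
$$

Apply Theorem 1 with $R=\ell+1$ and accuracy $\varepsilon/2$. As $\log(4R/\varepsilon)\le C\Lambda$, the number of states obeys (3). The answer is within $\varepsilon$ of $H(p)$ with probability at least $1-\delta$, and its mean squared error is at most $C\varepsilon^2$.

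Give the non-absorbing states the output $0$. Since the machine halts almost surely, the law of $\widehat H(s_t)$ converges to that of the answer, which proves (1). ∎

### C.5 The lower bound

*Proof of Theorem 3.* **Step 1: a segment of distributions.** Let $p_\theta$ put mass $1-\theta$ on letter $1$ and spread mass $\theta$ uniformly over the other letters. For $\theta\in[1/8,1/4]$,

$$
\frac{d}{d\theta}H(p_\theta)=\log\frac{(1-\theta)(n-1)}{\theta}\ge\log\big(3(n-1)\big)\ge\ell.
$$

Put $d=3\varepsilon/\ell\le1/8$ and $m=\lfloor1/(8d)\rfloor\ge1/(16d)$. Let $\theta_i=1/8+id$ for $0\le i\le m$. Consecutive grid points have entropies at least $3\varepsilon$ apart. Their log-odds $\xi_i=\log\frac{\theta_i}{1-\theta_i}$ satisfy $\xi_{i+1}-\xi_i\le10d$.

**Step 2: making the chain irreducible.** Under $p_\theta$, the transition matrix is $(1-\theta)P_0+\theta P_1$ for fixed stochastic matrices $P_0$ and $P_1$. The set of states reachable from $s_0$ is the same for every $\theta\in(0,1)$. Discard the other states, which can only decrease $S$.

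Modify the chain so that at each step it returns to $s_0$ with probability $\eta\in(0,1)$. The new matrix is irreducible and has the form $(1-\theta)Q_0+\theta Q_1$ with $Q_0,Q_1$ stochastic. Its stationary law is

$$
\pi_\theta=\eta\sum_{t\ge0}(1-\eta)^t\,\mathrm{Law}_\theta(s_t),
$$

where $s_t$ is the original chain. Fix $\delta'\in(\delta,1/2)$. By (1), we can choose $\eta$ so small that the set $E_i=\{s:|\widehat H(s)-H(p_{\theta_i})|\le\varepsilon\}$ satisfies $\pi_{\theta_i}(E_i)\ge1-\delta'$ for each of the finitely many $i$. Since $E_i$ and $E_{i+1}$ are disjoint, also $\pi_{\theta_{i+1}}(E_i)\le\delta'$.

**Step 3: an exponential family.** Every spanning tree has $S-1$ edges. By Fact A.1, there are coefficients $\alpha_{s,j}\ge0$, independent of $\theta$, such that

$$
\pi_\theta(s)\ \propto\ \sum_{j=0}^{S-1}\alpha_{s,j}\,\theta^j(1-\theta)^{S-1-j}.
$$

Hence $\pi_{\theta_i}$ is the first marginal of the law $\mu_i(s,j)\propto\alpha_{s,j}e^{j\xi_i}$. Let $u_i\in[0,S-1]$ be the mean of $j$ under $\mu_i$. The normalizing constants cancel in the symmetrized divergence, so

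$$
\mathrm{KL}(\mu_i\|\mu_{i+1})+\mathrm{KL}(\mu_{i+1}\|\mu_i)=(\xi_{i+1}-\xi_i)(u_{i+1}-u_i).
$$

By data processing applied to the event $\{s\in E_i\}$, the left side is at least $2(1-2\delta')\log\frac{1-\delta'}{\delta'}$. Divide by $\xi_{i+1}-\xi_i\le10d$, sum over $i$, and let $\delta'\downarrow\delta$. This gives

$$
S\ \ge\ \frac m{10d}\cdot2(1-2\delta)\log\frac{1-\delta}\delta.
$$

For $\delta\le1/3$ we have $2(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta$. Therefore $S\ge\log(1/\delta)/(480\,d^2)$, which is the claim. ∎

*Proof of Corollary 1.* The second term of (3) equals $(\ell^2/\varepsilon^2)\cdot n\varepsilon\ell^{16}\Lambda^4$. It suffices to show that $n\varepsilon\ell^{16}\Lambda^4\le C\log(1/\delta)$. Under the second hypothesis, this follows from $\ell\le\Lambda$. Under the first, put $t=n\varepsilon\ell^{20}\le1$. Then $\Lambda\le C\ell+\log(1/t)$, so $n\varepsilon\ell^{16}\Lambda^4=t(\Lambda/\ell)^4\le C$. ∎

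## D Omitted Proofs of Section 5

### D.1 Quadratic Risk

*Proof of Theorem 4.* For the upper bound, take $\delta=1/3$ and $\varepsilon=C_1\ell/\sqrt S$. If $C_0$ is large in terms of $C_1$, then $\varepsilon\le\min\{1/40,\,1/(n\ell^{20})\}$. By the proof of Corollary 1, the machine of Theorem 2 has at most $C\ell^2/\varepsilon^2=CS/C_1^2$ states. This is at most $S$ for a suitable $C_1$. Its risk is at most $C\varepsilon^2=O(\ell^2/S)$.

For the lower bound, take $\varepsilon=\ell/(70\sqrt S)\le1/40$. By Markov's inequality, a machine with risk at most $\varepsilon^2/3$ satisfies (1) with $\delta=1/3$. Theorem 3 would then give $S\ge(4900/4320)\,S\log3>S$, which is impossible. ∎

### D.2 Mutual Information

*Proof of Theorem 5.* If $X=Y$ takes values in $[m]$, then $I(X;Y)=H(Y)$. The lower bound thus follows from Theorem 3.

For the upper bound, use $I(X;Y)=H(X)+H(Y)-H(X,Y)$. A network in a marginal distribution is a network in the joint distribution with the same size and weight, since each set $A$ can be replaced by $A\times[m]$ or $[n]\times A$.

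Apply Proposition 1 with $\tau=\varepsilon/6$ to each of the three entropies. For each $k$, combine their $k$-th terms with signs $+,+,-$, omitting any that are missing. The resulting networks sum to within $\varepsilon/2$ of $I(X;Y)$. They obey the bounds of Proposition 1 for an alphabet of size $nm$, up to constants. The proof of Theorem 2 now applies with $nm$ in place of $n$, and $\log(nm)\le2\log n$ gives the stated form. ∎
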